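# A short proof of the least squares error bound for Fokker-Planck and Koopman eigenfunctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The low-lying eigenfunctions of the Fokker-Planck and stochastic Koopman operators can be estimated by fitting damped oscillations to Monte Carlo transition densities. Kreider, Thomas, and Li bound the error of this fit by a term due to an omitted mode and a term due to sampling noise. We give a short proof that uses only a shift of the time origin, the linear independence of exponentials, and a geometric sum. It needs neither Gaussian noise nor a condition on the frequencies. It also determines how the constants depend on the fitting window. The original bound holds for all fitted modes on any given window, and for the leading mode uniformly in the starting time. A uniform bound for the other modes requires different exponents, which we find and show to be optimal.

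**Key words.** Stochastic oscillators, stochastic Koopman operator, least squares, exponential sums

## 1. Introduction

The probability density of a noisy oscillator typically approaches equilibrium through damped oscillations. These are organized by the eigenfunctions of the Fokker-Planck operator and of its adjoint, the generator of the stochastic Koopman operator (SKO). The slowest SKO eigenfunction, known as the $Q$-function, assigns a phase to the oscillator [9, 10].

Grid-based computation of these eigenfunctions becomes expensive beyond two dimensions. For stationary densities, one remedy is to guide a PDE solver with Monte Carlo data [8, 12]. Kreider, Thomas, and Li [7] carried this idea over to eigenfunctions. At each collocation point they fit $M$ modes with known eigenvalues $\lambda_k=\mu_k+i\omega_k$ to $N$ samples from a time window $[T_s,T_f]$, and they train a neural network on the fitted amplitudes $\beta$. Their theoretical result [7, Lemma 4.1] compares $\beta$ with the true amplitudes $\beta_0$ when a faster mode with eigenvalue $\hat\mu+i\hat\omega$ is omitted from the fit. For large $N$, it reads

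$$
\|\beta-\beta_0\|\le \mathcal O\big(|\mu_1+\hat\mu|^{-1}e^{(\hat\mu-\mu_1)T_s}\big)+\mathcal O\big(N^{-1/2}e^{-\mu_1T_s}\big). \tag{1.1}
$$

A direct attack on (1.1) is awkward, because the normal matrix of the fit has eigenvalues on $M$ different exponential scales in $T_s$. In this note we measure each amplitude at time $T_s$ instead of time $0$. The normal matrix then no longer depends on $T_s$, and all we need to know is that it is positive definite. None of its entries is computed, and all modes are handled at once.

The statement in [7] leaves the dependence of the implied constants open, and this matters. We prove (1.1) as written, for every $M$, when $T_s$ is fixed or bounded. With constants independent of $T_s$, we prove it for the leading amplitude, which is the one used to compute the $Q$-function. For the whole vector with $M\ge2$, that uniform version is **false**. It becomes true when $\mu_1$ is replaced by $\mu_M$ in the two exponentials.

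The ingredients are standard. Referring amplitudes to the start of the window is customary in black hole ringdown analysis [6], where the effect of the starting time on bias and noise has also been studied [11]. The normal equations are classical [3], and the comparison of a sampled Gram matrix with its continuous counterpart is a familiar route to stability [4]. Quantitative conditioning results for damped exponentials can be found in [1, 2], but we do not need them. The proof of (1.1) in [7] is placed in a supplement that was not available to us. We therefore make no line-by-line comparison with it, and it may share some of these standard steps.

We set up the regression in §2, prove the error bound in §3, and show in §4 that its exponents cannot be improved. Section 5 contains closing remarks.

## 2. Mathematical preliminaries

Let $\lambda_k=\mu_k+i\omega_k$, $k=1,\dots,M$, be known eigenvalues with $0>\mu_1>\dots>\mu_M$. Amplitudes lie in

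$$
V=\{b\in\mathbb C^M:\ b_k\in\mathbb R\text{ whenever }\omega_k=0\},
$$

which we regard as a real Euclidean space with inner product $a\cdot b=\Re\sum_k a_k\bar b_k$. Matrices and transposes refer to its real coordinates. Define $v(t)=(e^{\bar\lambda_1t},\dots,e^{\bar\lambda_Mt})\in V$, so that

$$
b\cdot v(t)=\Re\sum_{k=1}^M b_ke^{\lambda_kt},\qquad \|v(t)\|\le\sqrt M\,e^{\mu_1t}\quad(t\ge0). \tag{2.1}
$$

The window $[T_s,T_f]$ has $T_s\ge0$ and length $L=T_f-T_s>0$. The sampling times are

$$
t_j=T_s+s_j,\qquad s_j=(j-1)h,\qquad h=\frac{L}{N-1},\qquad j=1,\dots,N.
$$

Fix a collocation point, and let $y_j$ be the Monte Carlo estimate of the forward or backward density at time $t_j$, minus its stationary value. Following [7, §4], we write

$$
y_j=\beta_0\cdot v(t_j)+\eta_j+\xi_j .
$$

Here $\beta_{0,k}$ is the value of the suitably normalized $k$th eigenfunction, $\eta$ is the contribution of omitted modes, and $\xi$ is the sampling noise. The estimate $\beta$ minimizes

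$$
\sum_{j=1}^N\big(y_j-b\cdot v(t_j)\big)^2,\qquad b\in V. \tag{2.2}
$$

This is the least squares problem of [7]. The rows of its design matrix are the vectors $v(t_j)$, up to the sign of the sine columns, which affects no norm. The zero sine column of a real eigenvalue is dropped.

We make two assumptions.

- **(A)** The $\eta_j$ are deterministic, and $|\eta_j|\le C_1e^{\hat\mu t_j}$ for some $C_1\ge0$ and $\hat\mu<\mu_M$.
- **(B)** The $\xi_j$ have mean zero, and $\mathbb E\big(\sum_j a_j\xi_j\big)^2\le\sigma^2\sum_j a_j^2$ for all $a\in\mathbb R^N$.

The setting of [7] is the special case

$$
\eta_j=C_1e^{\hat\mu t_j}\cos(\hat\omega t_j+\phi),\qquad \xi_j=D_{jj}\varepsilon_j, \tag{2.3}
$$

where $|\hat\omega|>\max_k|\omega_k|$, the $\varepsilon_j$ are independent standard normal variables, and the $D_{jj}$ are constants with $|D_{jj}|\le\sigma$.

Since Gaussian noise is unbounded, (1.1) must be read probabilistically. We use the root mean square norm $\|Z\|_{\rm rms}=(\mathbb E\|Z\|^2)^{1/2}$. By Markov's inequality, a bound $\|Z\|_{\rm rms}\le R$ gives $\|Z\|\le R/\sqrt\delta$ with probability at least $1-\delta$.

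## 3. Error decomposition

In this section we bound the error in the amplitudes as seen at time $T_s$. This is the vector $u\in V$ with entries

$$
u_k=e^{\lambda_kT_s}(\beta_k-\beta_{0,k}),\qquad\text{so that}\qquad |\beta_k-\beta_{0,k}|=e^{-\mu_kT_s}|u_k|. \tag{3.1}
$$

**Theorem 3.1.** *Fix $\ell>0$. There are $\kappa,h_0>0$, depending only on $\ell$ and $\lambda_1,\dots,\lambda_M$, with the following property. If (A) and (B) hold, $L\ge\ell$, and $h\le\min\{h_0,|\mu_1+\hat\mu|^{-1}\}$, then (2.2) has a unique minimizer, and*

$$
\|u\|_{\rm rms}\le\frac{\sqrt M}{\kappa}\left(\frac{2C_1e^{\hat\mu T_s}}{|\mu_1+\hat\mu|}+\sigma\sqrt{\frac{h}{|\mu_1|}}\right). \tag{3.2}
$$

The proof has three steps.

### 3.1. Step 1: shifting the time origin

By (2.1) and (3.1), we have $(\beta-\beta_0)\cdot v(t_j)=u\cdot v(s_j)$. The map $\beta\mapsto u$ is a bijection of $V$, so $u$ minimizes $\sum_j(\eta_j+\xi_j-u\cdot v(s_j))^2$. The normal equations are

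$$
Gu=h\sum_j\eta_jv(s_j)+h\sum_j\xi_jv(s_j),\qquad G=h\sum_jv(s_j)v(s_j)^T. \tag{3.3}
$$

### 3.2. Step 2: positivity

Exponentials with distinct exponents are linearly independent on $[0,\ell]$, since their derivatives at $0$ form a Vandermonde matrix. By (2.1), the function $b\cdot v(s)$ therefore vanishes identically on $[0,\ell]$ only when $b=0$. Hence

$$
\Gamma_\ell=\int_0^\ell v(s)v(s)^T\,ds
$$

is positive definite. Call its smallest eigenvalue $2\kappa$.

The terms of $G$ with $s_j\le\ell$ form a Riemann sum that depends only on $h$ and tends to $\Gamma_\ell$ as $h\to0$. The remaining terms are positive semidefinite. So there is $h_0>0$ such that $G\succeq\kappa I$ whenever $h\le h_0$. The minimizer is then unique, and $\kappa\|u\|\le\|Gu\|$.

### 3.3. Step 3: a geometric sum

For $0<a\le1/h$,

$$
h\sum_je^{-as_j}\le h+\int_0^\infty e^{-as}\,ds\le\frac2a .
$$

Taking $a=|\mu_1+\hat\mu|$ and using (A) and (2.1), we get

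$$
\Big\|h\sum_j\eta_jv(s_j)\Big\|\le\sqrt M\,C_1e^{\hat\mu T_s}\,h\sum_je^{(\mu_1+\hat\mu)s_j}\le\frac{2\sqrt M\,C_1e^{\hat\mu T_s}}{|\mu_1+\hat\mu|}. \tag{3.4}
$$

Taking $a=2|\mu_1|<|\mu_1+\hat\mu|$ and applying (B) to each real coordinate, we get

$$
\mathbb E\Big\|h\sum_j\xi_jv(s_j)\Big\|^2\le\sigma^2h^2\sum_j\|v(s_j)\|^2\le\frac{\sigma^2Mh}{|\mu_1|}. \tag{3.5}
$$

Insert (3.4) and (3.5) into (3.3), and use $\kappa\|u\|\le\|Gu\|$ and the triangle inequality. This gives (3.2). ∎

### 3.4. Recovering the original bound

Define

$$
B_k=|\mu_1+\hat\mu|^{-1}e^{(\hat\mu-\mu_k)T_s}+N^{-1/2}e^{-\mu_kT_s},
$$

so that $B_1$ is the right side of (1.1) without its constants.

**Corollary 3.2.** *Fix $L>0$ and assume (A) and (B). There are $C$ and $N_0$, both independent of $T_s$, such that for $N\ge N_0$,*

$$
\|\beta_k-\beta_{0,k}\|_{\rm rms}\le CB_k\qquad(k=1,\dots,M), \tag{3.6}
$$

$$
\|\beta-\beta_0\|_{\rm rms}\le CB_M=Ce^{(\mu_1-\mu_M)T_s}B_1. \tag{3.7}
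$$

*The constant $C$ is also independent of $\hat\mu$ and $\hat\omega$.*

*Proof.* Apply Theorem 3.1 with $\ell=L$ and $N_0=1+L\max\{h_0^{-1},|\mu_1+\hat\mu|\}$. Since $h\le2L/N$, both bounds follow from (3.1) with $C=\kappa^{-1}\sqrt M\max\{2C_1,\sigma\sqrt{2L/|\mu_1|}\}$. ∎

By (3.7), the bound (1.1) holds for the whole vector on every given window, and uniformly for $T_s$ in any bounded range. It holds uniformly over all $T_s\ge0$ when $M=1$. By (3.6), it holds uniformly over all $T_s\ge0$ for the leading amplitude, whatever the value of $M$.

## 4. Examples

The first two examples stay within the setting (2.3) of [7] and show that both exponents in (3.6) are attained. The third applies the bound to a model oscillator. None of them is needed for the proof in §3.

### 4.1. Nondegenerate sampling noise

Assume the hypotheses of Theorem 3.1 and (2.3), with $|D_{jj}|\ge\sigma_->0$ for all $j$. By (3.3),

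$$
\operatorname{Cov}(u)=h^2G^{-1}\Big(\sum_jD_{jj}^2\,v(s_j)v(s_j)^T\Big)G^{-1}\succeq\sigma_-^2h\,G^{-1}.
$$

The geometric sum in Step 3 gives $\|G\|\le\operatorname{tr}G\le M/|\mu_1|$. Therefore, for every $k$,

$$
\|\beta_k-\beta_{0,k}\|_{\rm rms}\ge\sigma_-\sqrt{\frac{|\mu_1|h}{M}}\;e^{-\mu_kT_s}.
$$

The noise in mode $k$ is thus amplified at that mode's own decay rate. Since $h=L/(N-1)$, we also see that the constant in front of $N^{-1/2}$ must depend on the length of the window.

### 4.2. A single omitted mode

One might hope to rescue the uniform form of (1.1) by letting $N$ grow rapidly with $T_s$. The omitted mode prevents this.

**Proposition 4.1.** *Assume (2.3) with $C_1>0$, and fix $L$, $\sigma$, and $k$. For every admissible $\hat\lambda=\hat\mu+i\hat\omega$ outside a discrete set, there are $c>0$ and arbitrarily large $T_s$ for which $\beta_k-\beta_{0,k}$ converges in mean square, as $N\to\infty$, to a constant of modulus at least $c\,e^{(\hat\mu-\mu_k)T_s}$.*

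*Proof.* As $N\to\infty$, we have $G\to\Gamma_L$. The first sum on the right of (3.3) is a Riemann sum, and the second tends to zero in mean square by (3.5). Hence

$$
u\to C_1e^{\hat\mu T_s}\int_0^L\Re\big[e^{i(\hat\omega T_s+\phi)}e^{\hat\lambda s}\big]\,\Gamma_L^{-1}v(s)\,ds .
$$

Let $e_k$ be the $k$th standard basis vector of $\mathbb C^M$, and define the entire function

$$
F(z)=\int_0^L\big(e_k\cdot\Gamma_L^{-1}v(s)\big)\,e^{zs}\,ds .
$$

Since $\Re e^{\lambda_ks}=v(s)\cdot e_k$, we have $\Re F(\lambda_k)=e_k\cdot\Gamma_L^{-1}\Gamma_Le_k=1$. So $F$ is not identically zero, and its zeros form a discrete set.

Suppose $F(\hat\lambda)\ne0$. The limit of $\Re u_k=e_k\cdot u$ is

$$
C_1e^{\hat\mu T_s}\,\Re\big[e^{i(\hat\omega T_s+\phi)}F(\hat\lambda)\big].
$$

Because $\hat\omega\neq0$, there are arbitrarily large $T_s$ for which the bracket equals $|F(\hat\lambda)|$. By (3.1), the claim holds with $c=C_1|F(\hat\lambda)|$. ∎

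For $k\ge2$, the ratio of this limiting error to $e^{(\hat\mu-\mu_1)T_s}$ is at least $c\,e^{(\mu_1-\mu_k)T_s}$, which is unbounded. Thus, for $M\ge2$, the whole vector cannot satisfy (1.1) with constants independent of $T_s$, however large $N$ is taken. The failure occurs in probability as well as in mean square.

### 4.3. Diffusion on a ring

Consider $d\theta=\omega\,dt+\sqrt{-2\mu}\,dW$ on the circle, with $\mu<0<\omega$ and $\theta(0)=0$. Its density satisfies

$$
\rho(\theta,t)-\frac1{2\pi}=\frac1\pi\sum_{n\ge1}\Re\big[e^{-in\theta}e^{\lambda_nt}\big],\qquad\lambda_n=\mu n^2+i\omega n .
$$

For $t\ge1/|\mu|$, the terms with $n>M$ contribute at most

$$
\frac{e^{\mu(M+1)^2t}}{\pi(1-e^{\mu t})}\le e^{\mu(M+1)^2t}
$$

in absolute value. So for $T_s\ge1/|\mu|$, assumption (A) covers the entire omitted tail, with $C_1=1$ and $\hat\mu=\mu(M+1)^2$. Under (B), the bound (3.6) gives

$$
\|\beta_1-\beta_{0,1}\|_{\rm rms}=\mathcal O\big(e^{M(M+2)\mu T_s}+N^{-1/2}e^{-\mu T_s}\big),
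$$

with a constant that depends on $M$ but not on $T_s$. Fitting two modes instead of one improves the bias bound from order $e^{3\mu T_s}$ to order $e^{8\mu T_s}$, while the noise exponent is unchanged.

## 5. Discussion

Measured at the start of the window, the error in all fitted amplitudes obeys the single estimate (3.2). The exponentials $e^{-\mu_kT_s}$ arise only from transporting the amplitudes back to time zero. This supports the advice in [7] to fit additional modes even when only the first eigenfunction is wanted. It also shows that, for late windows, the additional eigenfunctions are estimated exponentially less accurately than the first.

Assumption (B) permits correlated noise, which arises when the same trajectories are reused across time slices. In that case $\sigma^2$ bounds the largest eigenvalue of the noise covariance. This eigenvalue can grow with $N$, so refining the time grid need not reduce the error.

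Two limitations remain. The constant $\kappa$ deteriorates as fitted eigenvalues approach one another, and estimates such as those in [1, 2] are a natural way to quantify this. Also, as in [7, §4], we have treated the eigenvalues and the stationary density as exact. Accounting for errors in them, for instance when the eigenvalues come from a matrix pencil method [5], would require a separate perturbation argument.
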